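# A SHORT PROOF OF FINITE REDUCTION FOR CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geoffrion's reduction procedure solves a concave program with $m$ constraints by adding violated constraints to a subproblem and discarding slack ones. A short proof of its validity is given under the original assumption on attainment of the subproblem maxima. One inequality between consecutive subproblems shows that their values never rise. It follows that no subproblem occurs twice, so at most $2^m$ are examined. No lemma, continuity assumption, uniqueness assumption or tie-breaking rule is needed. For dual non-degenerate linear programs, the agreement of the procedure with the dual Simplex method, under matching starting and selection rules, is also proved without the duality theorem.

## A SHORT PROOF OF FINITE REDUCTION FOR CONCAVE PROGRAMS

This paper gives a simpler proof of the main theorem of Geoffrion [4, Theorem 1.1]. That theorem says that a concave program with finitely many constraints, whose relevant subproblems attain their maxima, can be solved by a finite sequence of additions and deletions of constraints. We keep the procedure and its hypotheses unchanged. In particular, each subproblem may return any one of its optimal solutions.

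The procedure descends from Dantzig's treatment of secondary constraints [1] and from Lemke's dual method [8]. It later appeared under the name "relaxation" [5, 6, 7]. Deletion of constraints in infinite cutting-plane processes was studied by Topkis [9] and by Eaves and Zangwill [2]. The two devices used below are old. Moving a short way from an optimum toward a competing point is the usual proof that a local maximum of a concave function is global, and [4] uses it to remove one constraint. Proving finiteness by excluding a repetition is familiar from the Simplex method. Our contribution is to apply them directly to the subproblems that the procedure visits, so that the intermediate stages of the earlier proof are no longer needed.

Section I contains the procedure, the proof, and a comparison with the earlier argument. Section II shortens the proof of the other theorem of [4], on the dual Simplex method. The last section explains why both parts of the main argument are needed.

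## I. THE PROCEDURE AND ITS VALIDITY

Let $X\subseteq R^n$ be convex, let $f,g_1,\ldots,g_m$ be real-valued concave functions on $X$, and put $M=\{1,\ldots,m\}$. For $S\subseteq M$ consider

$$(P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i\in S.$$

The problem to be solved is $(P)=(P_M)$. The only further hypothesis is that of [4]:

**(A)** A set $S_0\subseteq M$ is given for which $(P_{S_0})$ has an optimal solution, of value $f_0$. Every feasible $(P_S)$ with $f\le f_0$ throughout its feasible region also has an optimal solution.

### The Reduction Procedure

**Step 0:** Start from $S_0$, with $k=0$ and $\bar f=\infty$.

**Step 1:** If $(P_{S_k})$ is infeasible, stop and report $S_k$. Otherwise let $x^k$ be any of its optimal solutions. If $x^k$ is feasible in $(P)$, stop and report $x^k$.

**Step 2:** Choose any $v_k\subseteq M$ that contains the index of a constraint violated by $x^k$, and let $E_k=\{i\in S_k: g_i(x^k)=0\}$. If $f(x^k)<\bar f$, set $S_{k+1}=E_k\cup v_k$ and $\bar f=f(x^k)$. If not, set $S_{k+1}=S_k\cup v_k$. Increase $k$ by one and go to Step 1.

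Thus a tight constraint is always kept, and slack ones are discarded only when the value reaches a new low. We show that Step 1 can always be executed, that the values never rise, and that the procedure stops with a correct answer.

### Proof of Validity

*The values never rise.* Let $x=x^k$, and let $y$ be feasible in $(P_{S_{k+1}})$. Since tight constraints are kept, each $i\in S_k$ has either $g_i(x)>0$ or $g_i(x)=0\le g_i(y)$. Hence some small $t\in(0,1)$ gives $(1-t)g_i(x)+tg_i(y)\ge0$ for all $i$ in the finite set $S_k$. By concavity, $z=(1-t)x+ty$ is feasible in $(P_{S_k})$ and $f(x)\ge f(z)\ge(1-t)f(x)+tf(y)$. That is,

$$f(y)\le f(x^k)\quad\text{for every } y \text{ feasible in } (P_{S_{k+1}}).\tag{1}$$

Inductively, (1) and (A) give each feasible subproblem an optimal solution, and $f_0=f(x^0)\ge f(x^1)\ge\cdots$.

*No subproblem recurs.* If $S_j=S_k$ with $j<k$, then $f(x^j)=f(x^k)$, so the value is constant from $j$ to $k$. Nothing is therefore discarded in passing from $S_{j+1}$ to $S_k$, and
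$$v_j\subseteq S_{j+1}\subseteq S_k=S_j.$$
This is impossible, since $x^j$ satisfies the constraints in $S_j$ and violates one in $v_j$.

As $M$ has $2^m$ subsets, the procedure stops. Every feasible point of $(P)$ is feasible in every subproblem, so each $f(x^k)$ is an upper bound for $(P)$, and a reported $x^k$ is optimal. ∎

We have proved Theorem 1.1 of [4], together with an explicit count.

**Theorem 1.1:** *Let $f,g_1,\ldots,g_m$ be concave on the convex set $X$, and assume (A). For all choices of $x^k$ and $v_k$, the reduction procedure is well-defined and stops after examining at most $2^m$ subproblems. It reports either (a) an optimal solution of $(P)$, or (b) a set of constraints of $(P)$ with no common solution in $X$. The values $f(x^k)$ form a non-increasing sequence of upper bounds on the optimal value of $(P)$.*

The statement in [4] calls this sequence monotone decreasing. Its proof makes clear that "non-increasing" is meant, and the example in section III shows that strict decrease can fail.

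### Relation to the Earlier Proof

The proof in [4] reaches monotonicity in stages. A lemma, proved by contradiction, removes a single slack constraint. Repeated use of the lemma shows that the problem consisting of the tight constraints alone has the same value as the current subproblem. Each branch of Step 2 is then handled by its own comparison of suprema. Inequality (1) replaces all of this. It treats every discarded constraint and both branches at once, and it involves no problem that the procedure does not visit.

For termination, [4] counts subsets twice: once to show that each stretch of constant value ends, and again to show that there are finitely many stretches. Here one chain of inclusions excludes any repetition, and the single count that follows also gives the bound $2^m$.

The original proof was already elementary, so the gain is one of economy. We know of no shorter proof of the full statement, although our line-by-line comparison is with [4] and not with the later accounts [5, 6, 7].

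## II. RELATION TO THE DUAL SIMPLEX METHOD

The second theorem of [4] is derived there from three lemmas, two of which invoke linear programming duality. It too can be obtained by going directly from one subproblem to the next.

Let $f(x)=cx$, $X=\{x:Ax=b\}$, $M=\{1,\ldots,n\}$ and $g_i(x)=x_i$. Start the dual Simplex method from a dual feasible basis $B^0$. As in [4], assume dual non-degeneracy: at each basis visited, the reduced costs of all non-basic variables are positive.

**Theorem 2.1:** *Assume dual non-degeneracy. Take $S_0=M-B^0$, and let $v_k$ consist of a most violated constraint, with ties broken alike in the two methods. Then at iteration $k$ of the dual Simplex method the basic solution is $x^k$ and the set of non-basic variables is $E_k$.*

We recall the method to fix notation. A basis $B$ has a non-basic set $N=M-B$ and a basic solution $u\in X$, which vanishes on $N$. Its tableau expresses the identities

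$$x_i=u_i-\sum_{j\in N}\bar a_{ij}x_j\quad(i\in B),\qquad cx=cu-\sum_{j\in N}\bar c_jx_j,\tag{2}$$

valid for all $x\in X$, where the $\bar c_j$ are the reduced costs. If $u\ge0$, the method stops. Otherwise it selects a most negative component $u_p$. If $\bar a_{pj}\ge0$ for all $j\in N$, it stops and declares infeasibility. Otherwise $p$ leaves the basis and is replaced by an index $q\in N$ maximizing $\bar c_q/\bar a_{pq}$ subject to $\bar a_{pq}<0$.

**Proof of Theorem 2.1:** We show by induction that, at the start of iteration $k$,

$$N\subseteq S_k,\qquad u_j>0\ \text{ for } j\in S_k-N,\qquad cu<\bar f.\tag{3}$$

This holds at $k=0$, where $S_0=N$ and $\bar f=\infty$. Given (3), the point $u$ is feasible in $(P_{S_k})$. By (2), any other feasible point has a positive component in $N$, and so has a smaller value. Hence $x^k=u$ and $E_k=N$, as the theorem asserts.

If $u\ge0$, both methods stop. Otherwise Step 2 sets $S_{k+1}=N\cup\{p\}$ and $\bar f=cu$. If all $\bar a_{pj}\ge0$, then row $p$ of (2) shows that $(P_{S_{k+1}})$ is infeasible, and again both methods stop. In the remaining case the new non-basic set is $S_{k+1}-\{q\}$. Substituting the new basic solution $u'$ into (2) gives

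$$u'_q=u_p/\bar a_{pq}>0,\qquad cu'=cu-\bar c_qu'_q<\bar f.$$

This is (3) at iteration $k+1$. ∎

## III. DISCUSSION

The first part of the proof of Theorem 1.1 establishes no more than it must, for (1) is itself a consequence of the theorem. To see this, let $y\ne x^k$ be feasible in $(P_{S_{k+1}})$, and adjoin to $(P)$ the concave constraint $-\|x-y\|\ge0$. Restart from $S_k$ and $x^k$. Assumption (A) persists, because $f(x^k)\le f_0$ and a subproblem containing the new constraint has at most one feasible point. If only the new constraint is added at Step 2, the next solution is $y$. The monotonicity asserted by the theorem then gives $f(y)\le f(x^k)$.

The second part cannot be replaced by the remark that the value falls at every iteration. That remark is correct when the subproblems have unique optima. The theory of LP-type problems obtains the same effect by imposing an order that singles out one optimum (see [3, section 2.1]). Theorem 1.1 allows arbitrary optimal solutions, and then the test on $\bar f$ is essential.

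For example, take $X=[-1,1]$, $f=0$, $g_1(x)=x$, $g_2(x)=-x$ and $S_0=\{1\}$. Let $(P_{\{1\}})$ return $x=1$ and $(P_{\{2\}})$ return $x=-1$, and add only the violated constraint. If slack constraints were always discarded, these two subproblems would alternate forever. The actual procedure visits $\{1\}$, $\{2\}$ and $\{1,2\}$, and stops at $x=0$ without any change in value. Any proof of the full theorem must therefore use the restriction on deletions. Ours uses it once, in the inclusion $S_{j+1}\subseteq S_k$.
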